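# Global Convergence of a Gradient Descent Algorithm for Subspace Estimation Under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for non-convex subspace estimation from undersampled data usually require Gaussian sampling, or uniform sampling of an incoherent subspace. We show that neither is needed. We replace the least-squares residual with a determinant loss and let the factor have $k>d$ columns, where $d$ is the dimension of the subspace. We then find the sharp threshold on $k$ above which the expected loss has no spurious local minima, for every sampling distribution and every subspace. With $d+1$ measurements per vector, $k=d^2+3d+1$ columns suffice in any ambient dimension $n$, and for $d\ge2$ one column fewer does not. Building on this, we give a streaming stochastic gradient algorithm with $O(nd^2)$ memory that converges globally whenever the sampling identifies the subspace. After a polynomial first phase, its convergence is linear. For noisy data, we prove an approximate landscape result for probabilistic PCA.

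## 1 Introduction

Many applications produce a stream of high-dimensional vectors that lie in a low-dimensional subspace and are seen only through a few linear measurements. Incremental gradient methods such as GROUSE [2] suit this problem because they store a thin matrix and discard each observation after one update. Their objective is non-convex, so it is natural to ask when they find the true subspace.

Zhang and Balzano [20] formulated GROUSE for general sampling matrices and proved that it converges globally on fully sampled data. For undersampled data they obtained one-step bounds in two models, Gaussian sampling and uniformly missing entries. They identified two obstacles to a global result: undersampling destroys the monotonicity of their determinant similarity, and the iterates must be kept incoherent. Outside those two models the difficulty is real. We give an example in $\mathbb R^3$ in which GROUSE is trapped forever although the data determine the subspace.

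Our contribution is a global theory that covers **every** sampling distribution. We show that a determinant loss, on a factor with enough columns, is strictly superharmonic under translations along the true subspace. It therefore has a direction of negative curvature everywhere. The inequality holds separately for each sampling matrix, so the proof uses no concentration, restricted isometry or incoherence. We determine exactly how many columns are needed, and we turn the result into a convergent streaming algorithm.

Section 2 describes the problem and the algorithm, and Section 3 collects preliminaries. Section 4 presents the landscape results and Section 5 the convergence result. The remaining proofs are in Appendix A.

## 2 Problem Setting

We observe $x_t=A_tv_t$, where the $A_t\in\mathbb R^{m\times n}$ are known and $d<m\le n$. The vectors $v_t$ lie in the range $R(\bar U)$ of an unknown $\bar U\in\mathbb R^{n\times d}$ with orthonormal columns. A sampling matrix may never occur twice, so we cannot in general learn $R(A_t\bar U)$ by waiting for repetitions. The usual formulation is

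$$\min_{U\in\mathbb R^{n\times d},\ U^TU=I}\ \mathbb E\,\min_w\|AUw-x\|^2. \tag{1}$$

We instead take $W\in\mathbb R^{n\times k}$ and $\varepsilon\ge0$, and define the *determinant loss*

$$F(W)=\mathbb E\big[\det(\Sigma)^{1/m}\,x^T\Sigma^{-1}x\big],\qquad \Sigma=AWW^TA^T+\varepsilon I. \tag{2}$$

If $\varepsilon>0$, then $F$ is smooth everywhere and tends to zero along $W=s[\bar U\ \ 0]$ as $s\to\infty$. If $\varepsilon=0$, we consider $F$ on the open set of $W$ for which $\Sigma^{-1}$ is bounded over the support of $A$. The subspace estimate is the span of the top $d$ left singular vectors of $W$.

### 2.1 Algorithm

The integrand in (2) is $m\,x^T\nabla g_0(\Sigma)x$, where $g_0$ is the geometric mean of the eigenvalues. This mean depends only on the $m$-th root of the smallest eigenvalue, which would make our running time bound exponential in $d$. The algorithm therefore blends it with the harmonic mean. For $m=d+1$ and $\varepsilon=1$, let

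$$g(\Sigma)=\Big(\det(\Sigma)^{1/m}\frac{m}{\operatorname{tr}\Sigma^{-1}}\Big)^{1/2},$$

$$f(W;A,x)=\chi(\mu^4\|W\|_F^2)\;x^T\nabla g(\Sigma)x+\mu\|W\|_F^2 .$$

Here $\mu>0$ is a small weight decay. The function $\chi:\mathbb R\to[0,1]$ is a fixed smooth cutoff, equal to $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. To *compress* an observation, we replace $(A,x)$ by $(OA,Ox)$, where $O$ is an independent, uniformly random $(d+1)\times m$ matrix with orthonormal rows.

> **Algorithm 1.** Given $k,\mu,\eta,\tau,N,\sigma$ and a noise variance, set $W=0$.
>
> **Phase I.** Repeat:
> 1. With a new compressed observation and a matrix $\Xi$ of i.i.d. centered Gaussian noise, set $W\leftarrow W-\eta(\nabla f(W;A,x)+\Xi)$.
> 2. Average $\lambda_{\min}(\Sigma)\,x^T\Sigma^{-1}x$ over $N$ new compressed observations. If the average is at most $2\tau$, let $U$ hold the top $d$ left singular vectors of $W$ and go to Phase II.
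>
> **Phase II.** For each new observation with $\sigma_{\min}(AU)\ge\sigma/2$:
> 1. Set $w=\arg\min_a\|AUa-x\|$, $\ \tilde r=x-AUw$ and $r=A^T\tilde r$.
> 2. Replace $U$ by an orthonormal basis of $R(U+\frac14rw^T)$.

Phase II is GROUSE with step angle $\arctan(\frac14\|r\|\|w\|)$.

### 2.2 Related Work

For GROUSE, Balzano and Wright [3] proved local convergence with missing data. Balzano [1] showed that it is equivalent to Oja's algorithm, which gives global results for full data and local results for undersampled data. Wang, Eldar and Lu [18] derived high-dimensional limits under uniform sampling. The online method of [8] needs uniform sampling, incoherence and a warm start.

Batch methods are nearly optimal under uniform sampling [6, 10], and [10] completes most rows and columns without incoherence. For heterogeneous patterns, Zhu, Wang and Samworth [22] prove local geometric convergence under incoherence. Pimentel-Alarcón, Boston and Nowak [14] give conditions under which patterns with $d+1$ entries per column determine a generic subspace. Their result concerns identifiability rather than the convergence of an algorithm.

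Known landscape theorems for least squares assume restricted isometry [4], or uniform sampling with an incoherence regularizer [7]. For other patterns there can be exponentially many spurious minima [19]. General overparameterization results require a number of columns that grows with the number of constraints [5] or with a condition number [21]. Our threshold depends only on $m$ and $d$.

The closest results concern synchronization, where a few extra dimensions remove spurious minima on every connected graph [11, 12]. There each edge supplies a complete relative measurement, whereas here each sampling matrix comes with a single vector. We take from these papers and from [13] the idea of averaging the Hessian over random directions. The integrand of (2) is Wahba's generalized maximum likelihood criterion [17], and forming a loss from the gradient of a concave function is the classical construction of proper scoring rules [15]. To our knowledge, the superharmonicity of these losses, the threshold and the resulting guarantees are new.

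**Notation.** $\mathcal P_Y$ is the orthogonal projection onto $R(Y)$, and $\|\cdot\|$ is the Euclidean or operator norm. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_m$. Constants hidden in $O(\cdot)$ are absolute. We drop the subscript $t$ where possible.

## 3 Preliminaries

We first define the convergence metric and state our assumptions.

**Definition 1** (Determinant similarity [20]). For $U\in\mathbb R^{n\times d}$ with orthonormal columns, let $\zeta=\det(\bar U^TUU^T\bar U)$.

We also write $e(U)=\|(I-\bar U\bar U^T)U\|_F^2$. In terms of the principal angles, $\zeta=\prod_i\cos^2\phi_i$ and $e(U)=\sum_i\sin^2\phi_i$, so $1-\zeta\le e(U)$.

**Assumption 1.** The pairs $(A_t,v_t)$ are i.i.d., $A$ is independent of $v$, $\|A\|\le1$ and $\|v\|\le1$. The matrix $M=\mathbb E[vv^T]$ satisfies $M\succeq c\,\bar U\bar U^T$ for some $c>0$.

**Definition 2.** The sampling distribution is *$(\sigma,\gamma)$-identifying*, for $\sigma,\gamma>0$, if

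$$\mathbb E\Big[\mathbf 1\{\sigma_{\min}(A\bar U)\ge\sigma\}\,A^T(I-\mathcal P_{A\bar U})A\Big]\succeq\gamma\,(I-\bar U\bar U^T).$$

This condition only quantifies identifiability. Suppose that $A\bar U$ has rank $d$ almost surely, as it must if the vectors are to be recoverable once the subspace is known. If no pair $(\sigma,\gamma)$ works, monotone convergence gives a nonzero $z\perp R(\bar U)$ with $Az\in R(A\bar U)$ almost surely. Then $R(\bar U+zb^T)$ fits the data exactly for almost every $b\in\mathbb R^d$, so (1) has no unique solution.

Identifiability is not enough for GROUSE.

**Proposition 1.** *Let $d=1$ and $\bar U\propto(3,1,3)^T$, and let each observation reveal entries $\{1,2\}$ or entries $\{2,3\}$. There is an open set of initial points from which GROUSE, with the greedy step size of [20], has $\zeta_t<0.03$ for all $t\ge1$, in whatever order the two patterns occur.*

The next lemma shows that a small loss forces a correct subspace. Define

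$$Q(W)=\mathbb E[\lambda_m\,x^T\Sigma^{-1}x],$$

and note that $Q\le F$.

**Lemma 2.** *Let $m=d+1$, and let the sampling be $(\sigma,\gamma)$-identifying. If $U$ holds the top $d$ left singular vectors of $W$, then*

$$e(U)\le\frac{4\,Q(W)}{c\,\sigma^2\gamma}.$$

All our curvature bounds use the same test direction. Write $M=\Gamma\Gamma^T$, and let $G$ be a standard Gaussian matrix with $k$ columns. We move from $W$ to $W+t\Gamma G$. For a fixed $A$, define

$$K=\Sigma^{-1/2}AMA^T\Sigma^{-1/2},\qquad J=\Sigma^{-1/2}AWW^TA^T\Sigma^{-1/2}=I-\varepsilon\Sigma^{-1}.$$

Then $K\succeq0$, $\operatorname{rank}K\le d$ and $0\preceq J\preceq I$.

**Lemma 3.** *Along $W+t\Gamma G$, the matrix $\Sigma$ becomes $\Sigma^{1/2}(I+tB+t^2H)\Sigma^{1/2}$, where*

$$\mathbb E_GH=kK,\qquad \mathbb E_GB^2=(\operatorname{tr}J)K+(\operatorname{tr}K)J+KJ+JK,$$

*and $\mathbb E_G[\operatorname{tr}B\,\operatorname{tr}(DB)]=4\operatorname{tr}(JDK)$ for every symmetric $D$.*

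The term $H$ moves $\Sigma$ in the direction of the true second moment, and its mean grows with $k$. The fluctuation $B$ does not grow with $k$. This is why extra columns help.

## 4 The Landscape

### 4.1 Noiseless Data

Define

$$k^*=\frac{m^2+2m-4-d+2d/m}{m-d}.$$

**Theorem 4** (Sharp threshold). *Let $m>d\ge1$ and $\varepsilon\ge0$.*

*(a) If $k>k^*$, then for every $n$, every subspace, every distribution satisfying Assumption 1 and every $W$ in the domain of $F$,*

$$\lambda_{\min}\big(\nabla^2F(W)\big)\le-\frac{2(m-d)}{d}\Big(1-\frac{k^*}{k}\Big)\frac{F(W)^2}{\|W\|_F^2+m\vareps\vphantom{|}}. \tag{3}$$

*In particular, $F$ has no local minimum or second-order critical point with $F>0$.*

*(b) If $m\le k<k^*$, there is an identifying distribution satisfying Assumption 1, with $n=k+d$, for which $F$ has a local minimum $W$ with $F(W)=\frac12$ and $R(W)\perp R(\bar U)$.*

In (3) the denominator is $\|W\|_F^2+m\varepsilon$. For $m=d+1$ we have

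$$k^*=d^2+3d+1-\frac2{d+1}.$$

Thus $d^2+3d+1$ columns always suffice, and for $d\ge2$ this number is exact. For $m=2d$, part (a) holds with $k=4d+3$.

Because (3) is uniform in $W$, it also excludes sequences whose normalized negative curvature vanishes while $F$ stays bounded away from zero. Combined with Lemma 2 for $m=d+1$, it says that negative curvature persists until the estimated subspace is correct.

A simple case explains the result. Let $d=1$, $\bar U\propto(1,\dots,1)^T$ and $\varepsilon=0$, and suppose entries $i$ and $j$ are observed. The loss is proportional to $\|W_i-W_j\|$ divided by the distance from the origin to the line through the rows $W_i$ and $W_j$. Under a common translation of the rows, this is the potential $1/r$ in $k-1$ dimensions. It is harmonic at $k=k^*=4$ and strictly superharmonic beyond, so there is no stable equilibrium, as in Earnshaw's theorem.

The general case rests on the following computation.

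**Lemma 5.** *Fix $A$, and let $a=\operatorname{tr}K$ and $b=\operatorname{tr}K^2$. Expand the integrand of (2) along $W+t\Gamma G$ and average over $v$ and $G$. The coefficient of $t^2$ is at most*

$$\det(\Sigma)^{1/m}\Big[\frac{k-1+2/m}{m}\,a^2-\Big(k-m-2+\frac4m\Big)b\Big], \tag{4}$$

*with equality if $\varepsilon=0$.*

*Proof of Theorem 4(a).* Since $\operatorname{rank}K\le d$, we have $a^2\le db$. The bracket in (4) is therefore at most

$$-\frac{(m-d)(k-k^*)}{m}\,b\ \le\ -\frac{(m-d)(k-k^*)}{md}\,a^2.$$

Next, $F=\mathbb E[\det(\Sigma)^{1/m}a]$, and $\det(\Sigma)^{1/m}\le\operatorname{tr}\Sigma/m\le(\|W\|_F^2+m\varepsilon)/m$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\det(\Sigma)^{1/m}a^2]\ge\frac{mF^2}{\|W\|_F^2+m\varepsilon}.$$

Hence

$$\tfrac12\,\mathbb E_G\,\nabla^2F[\Gamma G,\Gamma G]\le-\frac{(m-d)(k-k^*)}{d}\,\frac{F^2}{\|W\|_F^2+m\varepsilon}.$$

Since $\mathbb E\|\Gamma G\|_F^2=k\operatorname{tr}M\le k$, (3) follows. ∎

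### 4.2 Noisy Data

The same test direction applies to the likelihood of probabilistic PCA [16]. Here $M$ may have any rank.

**Theorem 6.** *Let $\|A\|\le1$, and suppose $\mathbb E[xx^T\mid A]=AMA^T+\varepsilon I$ for some $M\succeq0$ and $\varepsilon>0$. If $k>8m$, then every second-order critical point of $W\mapsto\mathbb E[\log\det\Sigma+x^T\Sigma^{-1}x]$ satisfies*

$$\mathbb E\,\big\|\Sigma^{-1/2}(AMA^T+\varepsilon I)\Sigma^{-1/2}-I\big\|_F^2\le\frac{8m^2}{k-8m}.$$

With a large multiple of $m^2$ columns, every local optimum thus reproduces the covariance of a typical observation to small *relative* error. The bound does not depend on the dimension, the noise level or the sampling distribution.

## 5 Global Convergence

**Theorem 7.** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds and the sampling is $(\sigma,\gamma)$-identifying. Let $\rho,\zeta^*\in(0,1)$ and $k=\lceil C_0(d+1)^2\rceil$. The parameters of Algorithm 1 can be chosen from $n,m,d,c,\sigma,\gamma,\rho$ so that, with probability at least $1-4\rho$, Phase I ends within*

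$$T_1=\operatorname{poly}(m,1/c,1/\sigma,1/\gamma,1/\rho,\log n)$$

*observations, and $\zeta\ge\zeta^*$ after a further*

$$T_2=\Big\lceil\frac{8}{c\gamma}\log\frac1{1-\zeta^*}\Big\rceil$$

*observations. Apart from the current observation, the algorithm stores $O(nd^2)$ numbers.*

The first phase does not depend on the target accuracy. We have not optimized the degree of $T_1$, and it is large. For uniformly sampled incoherent matrices, the batch methods of [6, 10] need far fewer samples. The gain here is that one gradient algorithm, with memory linear in $n$, works under every identifying distribution.

The proof uses three lemmas. The first shows that compression preserves identifiability.

**Lemma 8.** *Let $d<m'\le m$, and let $O$ be an independent, uniformly random $m'\times m$ matrix with orthonormal rows. If $A$ is $(\sigma,\gamma)$-identifying, then $OA$ is $(\sigma',\gamma')$-identifying with*

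$$\sigma'=\frac{\sigma}{8d^2\sqrt m},\qquad \gamma'=\frac{\gamma(m'-d)}{2(m-d)}.$$

The second is the counterpart of Theorem 4(a) for $f(W)=\mathbb Ef(W;A,x)$.

**Lemma 9.** *For a sufficiently large absolute constant $C_0$, let $m=d+1$, $\varepsilon=1$, $k\ge C_0m^2$ and $\mu\le1/(C_0m)$.*

*(a) The first three derivatives of $f(W;A,x)-\mu\|W\|_F^2$ have norm $O(\sqrt m/\mu^2)$ everywhere.*

*(b) If $\|\nabla f(W)\|_F\le\mu$ and $\nabla^2f(W)\succeq-\mu I$, then $Q(W)\le C_0m^3\mu^{1/6}$.*

The third is a local result in the spirit of [3], for general sampling.

**Lemma 10.** *Let $e_*=(c\gamma\sigma/16)^2$. If $e(U)\le e_*$, then after one observation in Phase II,*

$$\mathbb E[e(U_{\rm new})\mid U]\le(1-c\gamma/8)\,e(U).$$

We also use the following case of the perturbed stochastic gradient theorem of Jin, Netrapalli, Ge, Kakade and Jordan.

**Theorem 11** ([9]). *Let $f\ge0$ have $\ell$-Lipschitz gradient and Hessian, with $\ell\ge1$ and $f(0)\le1$. Suppose its stochastic gradients are unbiased, $\ell$-Lipschitz and within distance $\ell$ of $\nabla f$. For $\delta,\rho\in(0,1)$, there are a step size and a Gaussian noise variance such that, with probability at least $1-\rho$, perturbed stochastic gradient descent from $0$ visits a point with*

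$$\|\nabla f\|\le\delta,\qquad \nabla^2f\succeq-\sqrt{\ell\delta}\,I$$

*within $T=\tilde O(\ell^3/\delta^4)$ steps. The notation hides factors polylogarithmic in $\ell$, $1/\delta$, $1/\rho$ and the dimension.*

*Proof of Theorem 7.* Take $\sigma',\gamma'$ from Lemma 8 with $m'=d+1$, and set

$$\tau=\frac{\rho\,e_*\,c\,\sigma'^2\gamma'}{12},\qquad \mu=\Big(\frac{\tau}{C_0(d+1)^3}\Big)^6 .$$

In Phase I, $f$ and $Q$ refer to the compressed observations. We have $f\ge0$ and $f(0)=\mathbb E\|x\|^2/(d+1)\le1$. By Lemma 9(a), Theorem 11 applies with $\ell=O(\sqrt d/\mu^2)$ and $\delta=\mu^2/\ell$. By Lemma 9(b), with probability at least $1-\rho$, one of the first $T$ iterates has $Q\le\tau$. This iterate is not $W=0$, because there Lemma 2 would give $e(U)<1$ for every $U$.

The statistic in step 2 lies in $[0,1]$ and has mean $Q(W)$. Take $N=\lceil\tau^{-2}\log(2T/\rho)\rceil$. By Hoeffding's inequality, all $T$ averages are within $\tau$ of their means with probability at least $1-\rho$. On both events, Phase I ends within $T_1=T(N+1)$ observations at a point with $Q\le3\tau$. Lemma 2 then gives $e(U)\le\rho e_*$.

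In Phase II, Lemma 10 shows that $e(U_t)$, stopped when it first exceeds $e_*$, is a nonnegative supermartingale. It therefore exceeds $e_*$ with probability at most $\rho$. The same lemma gives

$$\mathbb E\big[e(U_t)\,\mathbf 1\{e(U_j)\le e_*\text{ for all }j<t\}\big]\le(1-c\gamma/8)^t\rho.$$

At $t=T_2$ the right side is at most $(1-\zeta^*)\rho$. Markov's inequality and $1-\zeta\le e(U)$ finish the proof. ∎

### 5.1 Compressively Sampled Data

Let $A$ be Gaussian, and orthonormalize its rows. Lemma 8, applied to $I_n$, gives

$$\sigma=\frac1{8d^2\sqrt n},\qquad \gamma=\frac{m-d}{2(n-d)}.$$

For isotropic unit vectors $c=1/d$, so for every $m\ge d+1$,

$$T_2=\Big\lceil\frac{16\,d(n-d)}{m-d}\log\frac1{1-\zeta^*}\Big\rceil.$$

For $m\ge2d$, this matches the order of the accuracy-dependent term in the heuristic of [20].

### 5.2 Missing Data

**Lemma 12.** *Let the observed set $\Omega$ be a uniformly random $m$-subset of the coordinates. Suppose a uniformly random set $I$ of $d$ rows satisfies $\sigma_{\min}(\bar U_I)\ge\sigma$ with probability $p>0$. Then the sampling is $(\sigma,\gamma)$-identifying with*

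$$\gamma=\frac{p\,\sigma^2(m-d)}{2(n-d)}.$$

Every $\bar U$ has a nonsingular $d\times d$ submatrix. Hence Algorithm 1 converges globally for **every** subspace from $d+1$ random entries per vector. Its running time is polynomial whenever $1/c$, $1/\sigma$ and $1/p$ are polynomially bounded.

Uniformity is not needed either. Suppose the support of $\Omega$ contains $n-d$ patterns of size $d+1$, any $j\ge1$ of which cover at least $j+d$ coordinates. For almost every subspace, the linear relations on these patterns span $R(\bar U)^\perp$ [14, Corollary 2]. The sampling is then identifying, and Theorem 7 applies.

## 6 Conclusion

We have shown that the spurious minima of undersampled subspace estimation can be removed for all sampling distributions at once. A determinant loss does this once the number of columns passes a sharp threshold that is independent of the ambient dimension. This yields a globally convergent streaming gradient method without incoherence assumptions.

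Our landscape theorems concern the expected loss, and our bound on the first phase is a large polynomial. We leave open whether that phase can be shortened to $\operatorname{poly}(d)/(c\gamma)$ observations, up to logarithms, with the same memory. It would also be interesting to know whether another loss needs only $O(d)$ columns when $m=d+1$.

## A Supplementary Material

### A.1 Preliminaries

*Proof of Proposition 1.* The greedy step replaces $R(U)$ by the span of $Uw+r$, the vector equal to $x$ on the observed entries and to $Uw$ elsewhere. Write the iterate, up to scale, as $(3z_1,z_2,3z_3)$. The pattern $\{1,2\}$ maps $z$ to

$$\Big(1,\ 1,\ \frac{9z_1+z_2}{9z_1^2+z_2^2}\,z_3\Big),$$

and the pattern $\{2,3\}$ acts symmetrically.

The state $(s,-1,-1)$ is fixed by $\{2,3\}$. The pattern $\{1,2\}$ maps it, up to sign, to $(-1,-1,\varphi(s))$, where $\varphi(s)=(9s-1)/(9s^2+1)$. On $[0.8,1]$ the function $\varphi$ decreases from $\varphi(0.8)<0.92$ to $\varphi(1)=0.8$. So these states with $s\in[0.8,1]$, together with their mirror images, form an invariant set.

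By continuity, every point near $(0.9,-1,-1)$ enters this set in one step. On the set,

$$\zeta=\frac{(10-9s)^2}{19(9s^2+10)}<0.03.\qquad∎$$

*Proof of Lemma 2.* Fix $A$ with $\sigma_{\min}(A\bar U)\ge\sigma$. Let $u_*$ be a unit normal to $R(A\bar U)$, so that $AMA^T\succeq c\sigma^2(I-u_*u_*^T)$. Let $u$ be a unit eigenvector of $\Sigma$ for $\lambda_m$, and put

$$q=\frac{\lambda_m\operatorname{tr}(AMA^T\Sigma^{-1})}{c\sigma^2}\ \ge\ \lambda_m\operatorname{tr}\big((I-u_*u_*^T)\Sigma^{-1}\big).$$

Since $\lambda_m\Sigma^{-1}\succeq uu^T$, we have $q\ge1-(u^Tu_*)^2$. Since $u_*^T\Sigma^{-1}u_*\le1/\lambda_m$, we also have $q\ge\lambda_m/\lambda_d$.

Let $s$ be the $d$-th singular value of $W$. From $\|A\|\le1$ we get $\lambda_d\le s^2+\varepsilon$ and $\Sigma\succeq(s^2+\varepsilon)AUU^TA^T$. Therefore

$$\|U^TA^Tu\|^2\le\lambda_m/\lambda_d\le q.$$

Splitting $u_*$ into its components along and orthogonal to $u$ gives $\|U^TA^Tu_*\|^2\le4q$. Finally, $I-\mathcal P_{A\bar U}=u_*u_*^T$, so Definition 2 yields $\gamma\,e(U)\le4Q/(c\sigma^2)$. ∎

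*Proof of Lemma 3.* Let $X=\Sigma^{-1/2}A\Gamma$, $Y=\Sigma^{-1/2}AW$ and $P=XGY^T$. Then $K=XX^T$, $J=YY^T$, $B=P+P^T$ and $H=XGG^TX^T$. Independence of the entries of $G$ gives

$$\mathbb EGG^T=kI,\qquad \mathbb EPP^T=(\operatorname{tr}J)K,\qquad \mathbb EP^TP=(\operatorname{tr}K)J,\qquad \mathbb EP^2=KJ.$$

Also $\operatorname{tr}(DB)=2\operatorname{tr}(Y^TDXG)$. Its covariance with $\operatorname{tr}B$ is $4\langle Y^TX,Y^TDX\rangle=4\operatorname{tr}(JDK)$. The rank of $M$ was not used. ∎

### A.2 Proof of the Landscape Results

*Proof of Lemma 5.* Put $\alpha=1/m$. After averaging over $v$ and dividing by $\det(\Sigma)^{1/m}$, the loss is

$$\det(I+tB+t^2H)^\alpha\ \operatorname{tr}\big(K(I+tB+t^2H)^{-1}\big).$$

To second order in $t$, the two factors are

$$1+\alpha t\operatorname{tr}B+t^2\Big(\alpha\operatorname{tr}H-\frac\alpha2\operatorname{tr}B^2+\frac{\alpha^2}2(\operatorname{tr}B)^2\Big)$$

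and

$$a-t\operatorname{tr}(KB)+t^2\big(\operatorname{tr}(KB^2)-\operatorname{tr}(KH)\big).$$

Lemma 3 gives $\mathbb E\operatorname{tr}H=ka$, $\ \mathbb E\operatorname{tr}(KH)=kb$, and

$$\begin{aligned}
\mathbb E\operatorname{tr}B^2&=2a\operatorname{tr}J+2\operatorname{tr}(JK),\\
\mathbb E(\operatorname{tr}B)^2&=4\operatorname{tr}(JK),\\
\mathbb E[\operatorname{tr}B\operatorname{tr}(KB)]&=4\operatorname{tr}(JK^2),\\
\mathbb E\operatorname{tr}(KB^2)&=b\operatorname{tr}J+a\operatorname{tr}(JK)+2\operatorname{tr}(JK^2).
\end{aligned}$$

The expected coefficient of $t^2$ in the product is therefore

$$-k(b-\alpha a^2)+\operatorname{tr}\Big(J\big[(b-\alpha a^2)I+(1-\alpha+2\alpha^2)\,aK+(2-4\alpha)K^2\big]\Big).$$

The matrix in square brackets is positive semidefinite, because $b\ge\alpha a^2$ and $\alpha\le\frac12$. Replacing $J$ by $I$ can thus only increase the expression, and doing so gives the bracket in (4). If $\varepsilon=0$, then $J=I$. ∎

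*Proof of Theorem 4(b).* Let $O$ be a uniformly random $m\times k$ matrix with orthonormal rows. Set

$$P=\begin{bmatrix}I_d\\0\end{bmatrix}\in\mathbb R^{m\times d},\qquad A=\frac1{\sqrt2}\,[\,O\ \ P\,],\qquad \bar U=\begin{bmatrix}0\\I_d\end{bmatrix}\in\mathbb R^{(k+d)\times d}.$$

Let $v$ be uniform on the unit sphere of $R(\bar U)$. Assumption 1 holds, and the sampling is identifying with $\sigma=1/\sqrt2$ and $\gamma=(m-d)/(2k)$. We show that $W_0=\sqrt{s_0}\,[I_k\ \ 0]^T$ is a local minimum for large $s_0$.

Every $W$ near $W_0$ can be written as $\begin{bmatrix}I\\X\end{bmatrix}L$ with $LL^T=s(I+Z)$. Here $Z$ is symmetric and traceless, and $(X,Z,s)$ is near $(0,0,s_0)$. With $\delta=2\varepsilon/s$,

$$\Sigma=\tfrac s2\big[(O+PX)(I+Z)(O+PX)^T+\delta I\big].$$

The loss is unchanged when $\Sigma$ is rescaled. So $F(W)=\Phi_\delta(X,Z)$ for a function that is smooth in $(X,Z,\delta)$ near zero, and $\Phi_\delta(0,0)=\frac12$ for every $\delta$.

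For orthogonal $V_1\in\mathbb R^{d\times d}$ and $V_2\in\mathbb R^{k\times k}$, replacing $O$ by $\operatorname{diag}(V_1,I)\,OV_2$ shows that

$$\Phi_\delta(V_1XV_2,\ V_2^TZV_2)=\Phi_\delta(X,Z).$$

Thus $\Phi_\delta$ is even in $X$, and its linear term in $Z$ is a multiple of $\operatorname{tr}Z=0$. Hence $(0,0)$ is critical for every $\delta$, and the Hessian has no mixed terms. By the same invariance, the quadratic term in $X$ is a multiple of $\|X\|_F^2$. We check both blocks of the Hessian at $\delta=0$.

*The $X$ block.* The direction $\Gamma G$ changes only $X$, by an isotropic Gaussian matrix. Since $K$ is a multiple of $PP^T$, we have $a^2=db$. Lemma 5 holds with equality, and its bracket is $(m-d)(k^*-k)b/m>0$. So this block is positive definite.

*The $Z$ block.* Let $Y=OZO^T$, whose law is invariant under orthogonal conjugation. Averaging over conjugations replaces $PP^T$ by $\frac dmI$, so

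$$\begin{aligned}\Phi_0(0,Z)&=\frac1{2m}\,\mathbb E\big[\det(I+Y)^{1/m}\operatorname{tr}(I+Y)^{-1}\big]\\&=\frac12+\frac1{4m}\,\mathbb E\Big\|Y-\frac{\operatorname{tr}Y}mI\Big\|_F^2+o(\|Z\|^2).\end{aligned}$$

The quadratic term vanishes only if every $m$-dimensional compression of $Z$ is scalar. Since $m\ge2$, this forces $Z$ to be scalar, and hence zero.

By continuity, the Hessian in $(X,Z)$ is positive definite for all $(X,Z,\delta)$ near zero. There $\Phi_\delta(X,Z)\ge\frac12$, which proves the claim for large $s_0$. ∎

*Proof of Theorem 6.* Let $S=\Sigma^{-1/2}(AMA^T+\varepsilon I)\Sigma^{-1/2}$ and $D=S-I=K-J$. If $\Sigma$ becomes $\Sigma^{1/2}(I+Z)\Sigma^{1/2}$, the loss given $A$ changes, to second order, by

$$-\operatorname{tr}(DZ)+\operatorname{tr}\big((S-\tfrac12I)Z^2\big).$$

Stationarity under scaling of $W$ gives $\mathbb E\operatorname{tr}(DJ)=0$, so $\mathbb E\operatorname{tr}(DK)=\mathbb E\|D\|_F^2$. Nonnegative curvature along $\Gamma G$ then gives

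$$k\,\mathbb E\|D\|_F^2\le\mathbb E\operatorname{tr}(SB^2).$$

In the notation of the proof of Lemma 3, $B^2\preceq2(PP^T+P^TP)$. Since $K\preceq S$ and $J\preceq I$, it follows that $\mathbb E_GB^2\preceq2mS+2(\operatorname{tr}S)I$. Therefore

$$\mathbb E_G\operatorname{tr}(SB^2)\le4m\|S\|_F^2\le8m(\|D\|_F^2+m).$$

Rearranging gives the result. ∎

### A.3 Proof of the Convergence Results

*Proof of Lemma 8.* Fix $A$ with $\sigma_{\min}(A\bar U)\ge\sigma$, and let $V$ be an orthonormal basis of $R(A\bar U)$. The matrix $OV$ is distributed as the first $m'$ rows of $Y(Y^TY)^{-1/2}$, where $Y$ is $m\times d$ standard Gaussian.

Let $Y_1$ be the top $d\times d$ block of $Y$. The distance of each row of $Y_1$ from the span of the others is the absolute value of a standard Gaussian. With probability at least $3/4$, all these distances exceed $1/(4d)$, and then $\|Y_1^{-1}\|_F\le4d^{3/2}$. By Markov's inequality, $\|Y\|_F\le2\sqrt{md}$ with probability at least $3/4$. So the event $\sigma_{\min}(OV)\ge1/(8d^2\sqrt m)$ has probability at least $1/2$.

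On this event, $O^T(I-\mathcal P_{OV})O$ projects onto an $(m'-d)$-dimensional subspace of $R(V)^\perp$. The event and the law of $O$ are invariant under orthogonal maps fixing $R(V)$ pointwise. The conditional mean of this projection is therefore $\frac{m'-d}{m-d}(I-VV^T)$. Multiply by $A^T$ on the left and $A$ on the right, and average over $A$. ∎

*Proof of Lemma 9.* Let $\omega=(1+\|W\|_F^2)^{1/2}$. Since $1\le\lambda_m\le\lambda_1\le\omega^2$, the definition of $g$ gives

$$\lambda_m\le g\le\omega^2,\qquad g/\lambda_m\le\sqrt m\,\omega. \tag{5}$$

With $\Pi=\Sigma^{-1}/\operatorname{tr}\Sigma^{-1}$, we have $g(\Sigma^{1/2}(I+Z)\Sigma^{1/2})=g(\Sigma)h(Z)$, where

$$h(Z)=\det(I+Z)^{1/(2m)}\big[\operatorname{tr}\Pi(I+Z)^{-1}\big]^{-1/2}.$$

For complex $Z$ with $\|Z\|\le\frac14$, the trace is within $\frac13$ of $1$. So $h$ is holomorphic there, with $|h|\le2$. Cauchy's estimates give, at $Z=0$,

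$$\big|D^jh[Z_1,\dots,Z_j]\big|=O\big(\|Z_1\|\cdots\|Z_j\|\big),\qquad 1\le j\le4. \tag{6}$$

At the perturbed matrix, the loss $\psi=x^T\nabla g\,x$ equals $g(\Sigma)\,Dh(Z)[\tilde x\tilde x^T]$. Here $\tilde x=\Sigma^{-1/2}x$ satisfies $\|\tilde x\|^2\le1/\lambda_m$ and $\mathbb E_v\tilde x\tilde x^T=K$.

**Part (a).** Along $W+tV$, with either $\|V\|_F=1$ or $V=W$, we have $Z=tZ_1+t^2Z_2$ with $\|Z_1\|\le2$ and $\|Z_2\|\le1$. By (5) and (6), $\psi$ and its first three derivatives in $t$ at $t=0$ are $O(\sqrt m\,\omega)$. The cutoff has bounded derivatives and is supported where $\omega=O(\mu^{-2})$. This proves (a).

**Part (b).** We proceed in three steps.

*The cutoff is inactive.* If $\|W\|_F\ge\mu^{-2}$, the case $V=W$ above gives

$$\langle\nabla f,W\rangle\ge2\mu\|W\|_F^2-O(\sqrt m\,\|W\|_F).$$

Then $\|\nabla f\|_F\ge2/\mu-O(\sqrt m)>\mu$, a contradiction. So near $W$ we have $f=\Psi+\mu\|\cdot\|_F^2$ with $\Psi=\mathbb E\psi$, and $\nabla^2\Psi(W)\succeq-3\mu I$.

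*The second-order condition.* Let $\bar\Pi=\frac12(\Pi+I/m)$, which has trace one, and let $\kappa=\operatorname{tr}(\bar\Pi K)$. At $t=0$, the function $\log h(tK)$ has first derivative $\kappa$ and second derivative

$$-\frac{\operatorname{tr}K^2}{2m}-\operatorname{tr}(\Pi K^2)+\frac12(\operatorname{tr}\Pi K)^2\le-\operatorname{tr}(\bar\Pi K^2).$$

Consequently

$$D^2h[K,K]\le-\operatorname{tr}\big(\bar\Pi(K-\kappa I)^2\big)\le-\frac{\|K-\kappa I\|_F^2}{2m}\le-\frac{\|K\|^2}{4m}.$$

The last step holds because both $0$ and $\|K\|$ are eigenvalues of $K$.

Take $\Gamma$ with $d$ columns. In the proof of Lemma 3, $\|X\|^2=\|K\|$, and $GY^T$ is distributed as a $d\times m$ standard Gaussian matrix times a contraction. So $\mathbb E_G\|B\|^2=O(m\|K\|)$. Put $\mathcal E=\mathbb E[g\|K\|^2]$. By (6) and $k\ge C_0m^2$,

$$\begin{aligned}\mathbb E_G\nabla^2\Psi[\Gamma G,\Gamma G]&=\mathbb E\big[g\,\big(2k\,D^2h[K,K]+D^3h[K,B,B]\big)\big]\\&\le\Big(-\frac k{2m}+O(m)\Big)\mathcal E\ \le\ -\frac k{4m}\,\mathcal E.\end{aligned}$$

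The left side is at least $-3\mu k$, so

$$\mathcal E\le12m\mu. \tag{7}$$

*The first-order condition.* Since $g$ is homogeneous of degree one, $D^2h[K,I]=0$. Using $J=I-\Sigma^{-1}$,

$$\langle\nabla\Psi,W\rangle=2\,\mathbb E\big[g\,D^2h[K,J]\big]=-2\,\mathbb E\big[g\,D^2h[K,\Sigma^{-1}]\big].$$

By (6), the Cauchy–Schwarz inequality, (5) and (7),

$$|\langle\nabla\Psi,W\rangle|=O\Big(\sqrt{\mathcal E\;\mathbb E[g/\lambda_m^2]}\Big)=O(m\sqrt{\mu\omega}).$$

Now $\langle\nabla f,W\rangle\le\mu\|W\|_F$ and $2\|W\|_F^2-\|W\|_F\ge\omega^2-2$. Together these give

$$\mu\omega^2\le2\mu+O(m\sqrt{\mu\omega})=O(m\sqrt{\mu\omega}),$$

so $\omega^3=O(m^2/\mu)$. Finally, by (5) and (7),

$$Q=\mathbb E[\lambda_m\operatorname{tr}K]\le m\,\mathbb E[g\|K\|]\le m\,\omega\sqrt{\mathcal E}=O(m^3\mu^{1/6}).\qquad∎$$

*Proof of Lemma 10.* Let $X=(I-\bar U\bar U^T)U$, $S=\bar U^TU$ and $e=\|X\|_F^2$. Since $\sqrt e\le\sigma/16\le1/16$, the singular values of $S$ lie in $[1/1.01,\,1]$. Put $w_0=S^{-1}\bar U^Tv$ and $y=AXw_0$. Then $x=AUw_0-y$ and $\|y\|\le1.01\sqrt e$.

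If the observation is used, then

$$\tilde r=-(I-\mathcal P_{AU})y,\qquad \|w-w_0\|\le2\|y\|/\sigma,\qquad \|w\|\le2.$$

Because $U^Tr=0$, all singular values of $U+\frac14rw^T$ are at least $1$. Orthonormalizing therefore cannot enlarge its component outside $R(\bar U)$. Using $\tilde r^TAXw_0=-\|\tilde r\|^2$, we obtain

$$e(U_{\rm new})\le e+\tfrac12\tilde r^TAXw+\tfrac14\|\tilde r\|^2\le e-\tfrac14\|\tilde r\|^2+\frac{1.1\,e^{3/2}}\sigma.$$

Suppose now that $\sigma_{\min}(A\bar U)\ge\sigma$. Then $AU=A\bar US+AX$ has smallest singular value at least $\sigma/2$, so the observation is used. Moreover,

$$\|\mathcal P_{AU}-\mathcal P_{A\bar U}\|=\|(I-\mathcal P_{A\bar U})\mathcal P_{AU}\|\le2\sqrt e/\sigma,$$

and hence $\|\tilde r\|^2\ge\|(I-\mathcal P_{A\bar U})AXw_0\|^2-2.1\,e^{3/2}/\sigma$.

The vector $w_0$ is independent of $A$, and $\mathbb Ew_0w_0^T\succeq cI$. Definition 2 therefore gives

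$$\mathbb E\,e(U_{\rm new})\le e-\frac{c\gamma}4e+\frac{2e^{3/2}}\sigma\le\Big(1-\frac{c\gamma}8\Big)e.\qquad∎$$

*Proof of Lemma 12.* Generate $\Omega$ by drawing $I$ and then $m-d$ further indices. Fix a unit vector $z\perp R(\bar U)$ and a set $I$ with $\sigma_{\min}(\bar U_I)\ge\sigma$, so that $\sigma_{\min}(\bar U_\Omega)\ge\sigma$ as well.

The vector $y=z-\bar U\bar U_I^{-1}z_I$ vanishes on $I$ and has norm at least $1$. Hence $\mathbb E[\|y_\Omega\|^2\mid I]\ge\frac{m-d}{n-d}$. For every $a\in\mathbb R^d$,

$$\|y_\Omega-\bar U_\Omega a\|^2\ge\sigma^2\|a\|^2+\big(\|y_\Omega\|-\|a\|\big)_+^2\ge\tfrac12\sigma^2\|y_\Omega\|^2.$$

The vectors $z_\Omega$ and $y_\Omega$ have the same distance from $R(\bar U_\Omega)$. Averaging over $\Omega$ proves the claim. ∎
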